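# Exactly Fair Simultaneous Prediction Bands in Concurrent Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair simultaneous bands share the false positive rate among the intervals of a partition. They are conservative, and they widen without bound as the partition is refined. We ask whether the rate can be shared exactly, over all subsets of the domain at once, when each false positive is charged to its most significant time point. For every non-degenerate continuous error process, a unique nested family of bands does so. In the concurrent model, a peeling algorithm estimates this family without knowledge of the error law. It attains the rate $n^{-1/4}$ for smooth Gaussian and Student's t errors of arbitrary rank. At small levels, Gaussian errors lead back to the roughness function of Kac-Rice bands. Student's t errors do not, and there the exactly fair band asymptotically minimizes the geometric mean width.

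**Keywords:** functional data analysis, simultaneous inference, false positive rate balance, peeling, heavy tails

## 1 Introduction

A simultaneous prediction band is used to decide whether a new curve is unusual and also where it is unusual. Liebl and Reimherr (2023) introduced *fair* bands to give the second decision a statistical meaning. Creutzinger et al. (2026) developed fair prediction bands for concurrent regression with Student's t errors, and used them to locate differences between amputee and non-amputee sprinters. For each interval $I$ of a fixed partition of $[0,1]$, their criterion is

$$\mathbb P(\text{the curve leaves the band somewhere in } I)\le \alpha|I|. \tag{1}$$

The partition is essential in (1). With $M$ equal intervals, their critical values exceed the pointwise $(1-\alpha/(2M))$-quantile. This quantile grows like $\sqrt{2\log M}$ for Gaussian errors and like $M^{1/\nu}$ for Student's t errors. Moreover, (1) is compatible with coverage exactly $1-\alpha$ only if a curve almost never leaves the band in two intervals. Both effects arise because one false positive can be charged several times.

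In this paper, we charge each false positive once. Bands are nested in $\alpha$, so as $\alpha$ increases there is a first level at which a given curve touches the band. This level is its simultaneous p-value, and the point of contact is its most significant point. We ask whether the bands can be chosen so that these two quantities are independent and uniform. Every subset of the domain would then receive exactly its share of the false positives, at every level. A finding such as "the flagged curves are most unusual in the middle third" would have a known null distribution.

We show that such a family exists and is unique, without smoothness or moment conditions. Our main tool is an inequality that compares it with any other family of bands. A finite-sample version of this inequality gives a polynomial estimation rate, although the error process may be infinite-dimensional. The inequality also determines the bands at small levels. Creutzinger et al. (2026) present fairness and minimal width as alternative objectives. Under their error model, we find that exact fairness and minimal geometric mean width asymptotically select the same band.

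Existing fair bands use a fixed partition and give inequalities. The most recent work known to us, Bastian (2026), obtains (1) asymptotically for confidence bands with rough errors. Conformal bands (Diquigiovanni et al., 2022) have exact marginal coverage but do not allocate it over the domain. Balanced confidence sets (Beran, 1988) and global rank envelopes (Myllymäki et al., 2017) equalize pointwise error rates, which does not control where the most significant point falls.

The closest mathematical work is the Gauss mass transport of Bogachev and Kolesnikov (2009). For a positive density on a compact convex subset of $\mathbb R^d$, they construct a unique nested family of convex sets whose level and outer normal have a prescribed positive density. Our existence theorem is an infinite-dimensional counterpart, and our comparison inequality quantifies the kind of mass comparison in their uniqueness proof. Their theorem does not cover our setting, where the errors are unbounded and the available normals form only a curve.

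We also borrow from three other sources. The bands are a continuum form of the simultaneous eating rule of Bogomolnaia and Moulin (2001); related limit and uniqueness results for large markets are due to Che and Kojima (2010) and Azevedo and Leshno (2016). We obtain existence from a weak limit of discrete matchings, as in McCann (1995) and Greinecker and Kah (2021). Our algorithm produces statistically equivalent blocks in the sense of Wald (1943) and Tukey (1947), so its finite-sample exactness is classical. Its limit and rate appear to be new. Calder and Smart (2020) study the limit of a different peeling rule in $\mathbb R^d$.

Section 2 defines the bands and presents their theory and estimation. Section 3 relates them to Kac-Rice bands, and Section 4 concludes. Assumptions and proofs are collected in Appendix A.

## 2 Exactly Fair Bands for Concurrent Regression

Consider the model

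$$Y(t)=X^{\mathsf T}(t)\beta(t)+\varepsilon(t),\qquad t\in[0,1], \tag{2}$$

where $\varepsilon$ has continuous paths and is independent of $X$. We write $\|\cdot\|$ for the supremum norm.

To treat both sides of a band together, let $\mathbb T=[0,1]\times\{-1,+1\}$. For a curve $y$ and a point $r=(t,\sigma)\in\mathbb T$, set $y(r)=\sigma y(t)$. Let $\mu$ and $\lambda$ be the uniform distributions on $\mathbb T$ and on $[0,1]\times\mathbb T$.

### 2.1 Band Families and Exact Fairness

A *band family* $v$ consists of lower semicontinuous critical value functions $v_\alpha:\mathbb T\to(-\infty,\infty]$, $\alpha\in[0,1)$, that are non-increasing and right-continuous in $\alpha$. We put $v_1=-\infty$. Given $X_{\mathsf{new}}=x_{\mathsf{new}}$, the prediction band is

$$\mathrm{SPB}_{1-\alpha}(t)=\Big(x_{\mathsf{new}}^{\mathsf T}(t)\beta(t)-v_\alpha(t,-1),\; x_{\mathsf{new}}^{\mathsf T}(t)\beta(t)+v_\alpha(t,+1)\Big).$$

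Critical values and weights that are equal on both sides are written as functions of $t$.

A curve $y$ *exceeds* $v_\alpha$ at $r$ if $y(r)\ge v_\alpha(r)$. Its p-value and contact set are

$$p_v(y)=\min\{\alpha: y \text{ exceeds } v_\alpha \text{ somewhere}\},\qquad \mathcal C_v(y)=\{r: y(r)\ge v_{p_v(y)}(r)\}.$$

The exceedance sets are compact, nested and right-continuous in $\alpha$. Hence the minimum is attained and $\mathcal C_v(y)$ is non-empty. A *location* is a random point of $\mathcal C_v(\varepsilon)$.

**Definition 1** *A band family $u$ is exactly fair if $p=p_u(\varepsilon)$ and some location $T$ satisfy*

$$\mathbb P(p\le\alpha,\ T\in B)=\alpha\,\mu(B)\quad\text{for all }\alpha\in[0,1)\text{ and all Borel sets }B\subset\mathbb T .$$

Equivalently, $(p,T)\sim\lambda$. Taking $B=\mathbb T$ shows that the conditional coverage is exactly $1-\alpha$.

### 2.2 Existence, Uniqueness and Optimality

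We need only a non-degeneracy condition, Assumption 2. It holds for all continuous Gaussian and Student's t processes with non-singular bivariate distributions.

**Theorem 2 (Existence and uniqueness)** *Under Assumption 2, the following statements hold.*

*(a) An exactly fair family $u$ exists. Its contact set is almost surely a single point.*

*(b) Any other exactly fair family $v$ has almost surely the same p-value and location. For $\mu$-almost every $r$, $v_\alpha(r)=u_\alpha(r)$ for all $\alpha$.*

*(c) If the paths of $\varepsilon$ have an integrable Lipschitz constant, then $u_\alpha$ is bounded for every $\alpha\in(0,1)$.*

From now on, $u$, $p$ and $T$ refer to this family. Multiplying $\varepsilon$ by a positive continuous function multiplies $u_\alpha$ by the same function, so no standardization has to be chosen.

Let $v$ be any band family, with p-value $q=p_v(\varepsilon)$ and location $S$. We measure its *overspending* up to level $\alpha$ by

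$$\eta(\alpha)=\sup\big\{\mathbb P((q,S)\in D)-\lambda(D): D\subset[0,\alpha]\times\mathbb T\text{ Borel}\big\}.$$

**Theorem 3 (Comparison inequality)** *If $u$ is exactly fair, then for every band family $v$ and every $\alpha\in[0,1)$,*

$$\mathbb P(q\le\alpha<p)\le\eta(\alpha).$$

*If $\eta\equiv0$, then $p\le q$ almost surely, and for $\mu$-almost every $r$ we have $u_\alpha(r)\le v_\alpha(r)$ for all $\alpha$.*

A competing family can therefore flag additional curves only to the extent that it overspends. Among families that never overspend, the exactly fair one is the narrowest at every level and almost every time.

### 2.3 Estimation by Peeling

Let $\hat\beta$ be computed from a separate part of the sample, and let $e_i=Y_i-X_i^{\mathsf T}\hat\beta$, $i=1,\dots,n$, be the residuals of the remaining curves. Algorithm 1 lets small cells take turns in removing their most extreme residual.

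> **Algorithm 1: Critical values by peeling**
>
> **Input:** Curves $e_1,\dots,e_n$ and an integer $M$.
>
> Split each side of $\mathbb T$ into $M$ closed cells of equal length. Let $K_1,K_2,\dots$ run cyclically through these $2M$ cells.
>
> **for** $j=1$ **to** $n$: among the remaining curves, remove the one with the largest maximum over $K_j$, and call this maximum $c_j$.
>
> **return** $\hat u_\alpha(r)=\min\{c_j: j\le\alpha(n+1),\ r\in K_j\}$, with $\min\emptyset=\infty$.

The output is a family of piecewise constant critical value functions, finite once $\alpha(n+1)\ge2M$. For the new residual $e_{\mathsf{new}}$, let $J$ be the first $j$ with $\max_{K_j}e_{\mathsf{new}}\ge c_j$, and let $J=n+1$ if there is none. Its p-value is $\hat p=J/(n+1)$. We charge it to the cell $K_J$ and let $\hat T$ maximize $e_{\mathsf{new}}$ over $K_J$. In the next theorem, $(p,T)$ belongs to $\varepsilon_{\mathsf{new}}$.

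**Theorem 4 (Estimation)** *Let Assumptions 1 and 2 hold.*

*(a) Marginally over $X_{\mathsf{new}}$, $J$ is uniform on $\{1,\dots,n+1\}$. If $\alpha(n+1)$ is a multiple of $2M$, the coverage is exactly $1-\alpha$ and each cell is charged a false positive with probability exactly $\alpha/(2M)$.*

*(b) Let $M\to\infty$, $M/n\to0$ and $\|\hat\beta-\beta\|\to0$ almost surely. For every $x_{\mathsf{new}}$, $(\hat p,\hat T)\to(p,T)$ almost surely. Hence, almost surely and uniformly in $\alpha$, $\sigma$ and intervals $I$,*

$$\mathbb P\big(\hat p\le\alpha,\ \hat T\in I\times\{\sigma\}\ \big|\ \text{data},\,X_{\mathsf{new}}=x_{\mathsf{new}}\big)\to\alpha|I|/2 .$$

*(c) Let Assumption 3 also hold, and put $\Delta=R\|\hat\beta-\beta\|$, where $R$ bounds the regressors. Conditionally on $\hat\beta$ and $X_{\mathsf{new}}=x_{\mathsf{new}}$, for all $n$ and $M$,*

$$\sup_\alpha|\mathbb P(\hat p\le\alpha)-\alpha|\le C\Big(\frac1n+\Delta\Big),\qquad \mathbb E|\hat p-p|\le C\Big(\frac Mn+\frac1M+\Delta\Big)^{1/2},$$

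*where $C$ depends only on the law of $\varepsilon$.*

The quantity $\mathbb E|\hat p-p|$ is the probability that the estimated and the true band reach different decisions, averaged over $\alpha$. Take $M\asymp\sqrt n$ and an estimator with $\Delta=O_P(n^{-1/2})$, such as least squares under the conditions of Creutzinger et al. (2026). The conditional coverage error is then $O_P(n^{-1/2})$, and the disagreement probability is $O_P(n^{-1/4})$. The algorithm uses no estimate of the covariance kernel, the roughness or the degrees of freedom.

## 3 Comparison with Kac-Rice Bands

In this section, the Gaussian process $Z$ is standardized to unit variance. When it is differentiable, its roughness function is $\tau(t)=\operatorname{Var}(Z'(t))^{1/2}$.

### 3.1 Gaussian Errors

**Theorem 5** *Let $\varepsilon=Z$ be a continuous centered Gaussian process with non-singular bivariate distributions, and let $\alpha\to0$.*

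*(a) Uniformly over all intervals $I\subset[0,1]$,*

$$\mathbb P(\varepsilon\text{ exceeds }u_\alpha\text{ at some time in }I)=\alpha|I|+o(\alpha).$$

*(b) If the paths and $\tau$ are twice continuously differentiable and $\tau>0$, then*

$$u_\alpha^2-2\log\frac{\tau}{\pi\alpha}\to0\quad\text{in }\mu\text{-measure}.$$

By (a), one band satisfies (1) to first order on all intervals, even for rough paths. The limit in (b) solves the local Kac-Rice equation $\tau(t)e^{-u^2/2}/(2\pi)=\alpha/2$. The endpoint term that Creutzinger et al. (2026) add for each interval is absent.

### 3.2 Student's t Errors

Let $\varepsilon=Z\sqrt{\nu/\chi^2_\nu}$. Put $k_\nu=(\nu/2)^{\nu/2}/\Gamma(\nu/2+1)$ and $m_\nu=\mathbb E|Z(0)|^\nu$.

**Theorem 6** *Under Assumption 3, there is a unique continuous $W>0$ such that $\Psi=\max_t|Z(t)|^\nu/W(t)$ and its maximizer $t^*$ satisfy*

$$\mathbb E[\Psi\,\mathbf 1\{t^*\in B\}]=|B|\quad\text{for all Borel sets }B\subset[0,1]. \tag{3}$$

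*Set $v_\alpha=(k_\nu W/\alpha)^{1/\nu}$.*

*(a) For every $\alpha$, $u_\alpha\le v_\alpha$. As $\alpha\to0$, $u_\alpha/v_\alpha\to1$ uniformly on $\mathbb T$.*

*(b) Let $w_\alpha$ be any lower semicontinuous critical value functions with coverage at least $1-\alpha$, not necessarily fair or nested. Then*

$$\limsup_{\alpha\to0}\int_0^1\log\frac{u_\alpha(t,+1)+u_\alpha(t,-1)}{w_\alpha(t,+1)+w_\alpha(t,-1)}\,\mathrm dt\le0 .$$

Equation (3) implies $W\ge m_\nu$ and $\int W=\mathbb E|Z(t^*)|^\nu\le\mathbb E\|Z\|^\nu$. It also implies $\int W>m_\nu$, since $W\equiv m_\nu$ would force $\|Z\|=|Z(0)|$ almost surely.

It follows that $\tau$ does not determine $W$. Let $Z_1$ be stationary with a squared-exponential kernel, let $\xi$ be an independent standard normal variable, and put

$$Z_\delta(t)=\sqrt{1-\delta^2}\,\xi+\delta Z_1(t/\delta).$$

All these processes have the same constant roughness $\tau$. Yet $\mathbb E\|Z_\delta\|^\nu\to m_\nu$, and hence $\int W\to m_\nu$, as $\delta\to0$. The Kac-Rice critical value is asymptotically at least $\sqrt\nu\,(\tau/(\pi\alpha))^{1/\nu}$. As $\tau$ is arbitrary, the Kac-Rice band can be arbitrarily many times wider on average, even with a single interval. This complements Kuriki and Spodarev (2025), who show for constant thresholds that the Euler characteristic approximation has a non-vanishing relative error under regularly varying tails.

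## 4 Conclusion

Charging each false positive to its most significant point determines a unique family of prediction bands. The family needs no partition, has exact conditional coverage, and can be estimated by peeling residual curves. At small levels, its shape is governed by the roughness function for smooth Gaussian errors and by the non-local equation (3) for Student's t errors.

Exact fairness concerns the most significant point, and it does not imply (1). For Gaussian errors the two criteria agree to first order. For Student's t errors they do not, because one large scale factor can push a curve out of the band in many places. Criterion (1) remains appropriate when every exceedance on a prespecified interval must be controlled.

Our conditional statements require errors that are independent of the covariates. We have not run simulations, and we do not know whether the rate $n^{-1/4}$ is optimal.

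## Appendix A. Proofs

Section A.1 states the assumptions, Section A.2 gives three lemmas, and Section A.3 proves the theorems. The letter $C$ denotes constants that depend only on the law of $\varepsilon$.

### A.1 Assumptions

Call $h\in C[0,1]$ a *direction of continuity* if the law of $\varepsilon+\delta h$ converges to that of $\varepsilon$ in total variation as $\delta\to0$.

1. **Sampling.** The pairs $(Y_i,X_i)$, $i\le n$, and $(Y_{\mathsf{new}},X_{\mathsf{new}})$ are iid from (2) and independent of $\hat\beta$. All functions are continuous, $\varepsilon$ is independent of $X$, and $\|X\|,\|x_{\mathsf{new}}\|\le R$.
2. **Non-degeneracy.** The paths of $\varepsilon$ are continuous. For all $s\ne t$ and $z\in\mathbb R^2$, some direction of continuity satisfies $(h(s),h(t))=z$.
3. **Error distribution** (only for Theorems 4(c) and 6). We have $\varepsilon=VZ$, where $Z$ is centered Gaussian with $C^1$ paths and non-singular bivariate distributions. Either $V=1$, or $V=\sqrt{\nu/\chi_\nu^2}$ is independent of $Z$ and $\nu>2$.

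#### A.1.1 Discussion

Let $Z$ be a continuous centered Gaussian process and let $\xi$ be a standardized linear combination of $Z(s)$ and $Z(t)$. Then

$$Z=\xi h+Z^\perp,\qquad h=\operatorname{Cov}(Z(\cdot),\xi), \tag{4}$$

with $Z^\perp$ independent of $\xi$. A shift along $h$ only shifts $\xi$, so every multiple of $h$ is a direction of continuity. Assumption 2 therefore holds when the bivariate distributions are non-singular.

By conditioning, Assumption 2 is preserved under multiplication by an independent positive variable and under addition of any independent continuous process. We use throughout that the $C^k$ norm of a Gaussian process with $C^k$ paths has all moments.

### A.2 Lemmas

Call $(N,N',h)$ a *separating triple* if $N,N'\subset\mathbb T$ are closed and $h$ is a direction of continuity with $h\ge1$ on $N$ and $h\le-1$ on $N'$. Under Assumption 2, each pair $r\ne r'$ lies in the interior of $N\times N'$ for some triple. Countably many triples thus cover all pairs, and finitely many of the sets $N$ cover $\mathbb T$.

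**Lemma 7 (No ties)** *Let Assumption 2 hold.*

*(a) Let $h$ be a direction of continuity. If a Borel set $E$ never contains both $y$ and $y+\delta h$ with $\delta>0$, then $\mathbb P(\varepsilon\in E)=0$.*

*(b) For every $f:\mathbb T\to[-\infty,\infty]$, $\mathbb P(\sup(\varepsilon-f)=0)=0$.*

*(c) If $w>0$ is continuous on a compact subset of $\mathbb T$, then $\varepsilon/w$ has almost surely a unique maximizer there.*

**Proof** (a) The sets $E-\delta h$ are pairwise disjoint. So $\mathbb P(\varepsilon+\delta h\in E)=0$ for all but countably many $\delta$. Let $\delta\to0$ along such values.

(b) For each set $N$ of a finite cover, $y\mapsto\sup_N(y-f)$ is either identically infinite, or continuous and strictly increasing along $h$. Apply (a) to its zero set.

(c) For each triple, the maximum of $y/w$ over $N$ minus its maximum over $N'$ is strictly increasing along $h$. Apply (a) to its zero set. ∎

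**Lemma 8 (Anti-concentration)** *Under Assumption 3, for every $f:\mathbb T\to[-\infty,\infty]$ and all $b,d\ge0$,*

$$\mathbb P\big(|\sup(\varepsilon-f)|\le b\|\varepsilon'\|+d\big)\le C(b+d).$$

**Proof** By conditioning on $V$ and using $\mathbb E[1/V]\le1$, we may take $\varepsilon=Z$. Cover $\mathbb T$ by finitely many sets $N$, each with a decomposition (4) in which $h\ge h_0>0$ on $N$. It suffices to treat $\sup_N(Z-f)$.

Given $Z^\perp$, this supremum is either identically infinite or a continuous function of $\xi$ with slope at least $h_0$. In the second case, let $\xi_0$ be its zero. The event then implies

$$|\xi-\xi_0|\le\theta(1+|\xi|),\qquad \theta=\big(b\|h'\|+b\|(Z^\perp)'\|+d\big)/h_0 .$$

If $\theta\le1/2$, this gives $\tfrac23(1+|\xi_0|)\le1+|\xi|\le2(1+|\xi_0|)$. The admissible values of $\xi$ therefore have Lebesgue measure at most $4\theta(1+|\xi_0|)$. The normal density is at most $1/(1+|\xi|)$, so the conditional probability is at most $6\theta$. This bound is trivial for $\theta>1/2$. Taking expectations proves the claim. ∎

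**Lemma 9 (Solution of (3))** *In the setting of Theorem 6, equation (3) has a continuous positive solution.*

**Proof** Let $\zeta=|Z|^\nu$, which has the integrable Lipschitz constant $L=\nu\|Z\|^{\nu-1}\|Z'\|$. On the grid $t_i=i/\ell$, $1\le i\le\ell$, minimize

$$\mathbb E\Psi_\ell+\frac1\ell\sum_i\log W_i,\qquad \Psi_\ell=\max_i\frac{\zeta(t_i)}{W_i},$$

over $W_i>0$. This is the dual of a program of Eisenberg and Gale (1959); in finite dimensions, (3) is related to the dual Minkowski problem of Zhao (2017).

The objective is at least $\ell^{-1}\sum_i(m_\nu/W_i+\log W_i)$, so a minimizer exists. By Lemma 7(c), the maximizing grid point $t_\ell^*$ is almost surely unique, and we may differentiate under the expectation. The first-order conditions are

$$\mathbb E[\Psi_\ell\mathbf 1\{t_\ell^*=t_i\}]=1/\ell. \tag{5}$$

Thus $\mathbb E\Psi_\ell=1$, which gives $W_i\ge m_\nu$ and $\min_iW_i\le\mathbb E\|\zeta\|$.

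For a neighbor $i'$ of $i$, on the event $\{t_\ell^*=t_i\}$ we have $W_i\Psi_\ell=\zeta(t_i)\le W_{i'}\Psi_\ell+L/\ell$. By (5), $W_i-W_{i'}\le\mathbb E[L\mathbf 1\{t^*_\ell=t_i\}]$. Summing in either direction gives, for $i<k$,

$$|W_i-W_k|\le\mathbb E\big[L\mathbf 1\{t_i\le t_\ell^*\le t_k\}\big].$$

In particular $W_i\le C$ for all $i$, so $\zeta(1)\le C\Psi_\ell$. Using (5) again, for every $A>0$,

$$|W_i-W_k|\le\mathbb E\big[L\mathbf 1\{L>A\zeta(1)\}\big]+AC(t_k-t_i+1/\ell).$$

The first term vanishes as $A\to\infty$, because $\zeta(1)>0$ almost surely. By the Arzelà-Ascoli theorem, a subsequence of the linear interpolants converges uniformly to a continuous $W\ge m_\nu$.

Along this subsequence, $\Psi_\ell\to\Psi$ and, by Lemma 7(c), $t_\ell^*\to t^*$ almost surely. Dominated convergence in (5) yields $\mathbb E[\Psi f(t^*)]=\int f$ for all continuous $f$. ∎

### A.3 Theorems

We begin with Theorem 3, which uses only Definition 1.

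**Proof of Theorem 3** Choose $s\in(0,1-\alpha)$ with $\mathbb P(p-q=s)=0$, and let

$$D=\{(a,r):0\le a\le\alpha,\ v_a(r)\le u_{a+s}(r)\}.$$

If $q\le\alpha$ and $q+s<p$, then $v_q(S)\le\varepsilon(S)<u_{q+s}(S)$, so $(q,S)\in D$. If $(p-s,T)\in D$, then $\varepsilon(T)\ge u_p(T)\ge v_{p-s}(T)$, so $q\le p-s\le\alpha$. Since $\mathbb P((p-s,T)\in D)=\lambda(D)$, we obtain

$$\mathbb P(q\le\alpha,\ q<p-s)\le\lambda(D)+\eta(\alpha)\le\mathbb P(q<p-s\le\alpha)+\eta(\alpha).$$

Subtracting gives $\mathbb P(q\le\alpha<p-s)\le\eta(\alpha)$. Letting $s\downarrow0$ proves the inequality.

Next let $b<a<1$. If $p\in(b,a]$ and $u_a(T)\ge v_b(T)$, then $\varepsilon(T)\ge v_b(T)$ and so $q\le b$. Therefore

$$(a-b)\,\mu\{u_a\ge v_b\}\le\mathbb P(q\le b<p)\le\eta(b). \tag{6}$$

If $\eta\equiv0$, apply (6) to all rational $b<a$. This gives $p\le q$ almost surely. With right-continuity in the level, it also gives the claim on the critical values. ∎

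**Proof of Theorem 2**

*Step 1: A limit of peelings.* Take sets of $n$ curves whose empirical laws converge weakly to the law of $\varepsilon$. Almost every iid sample has this property. Run Algorithm 1 with $M\to\infty$ and $M/n\to0$, breaking ties arbitrarily.

Let $y_{(j)}$ be the curve removed at step $j$, and let $r_j$ maximize it over $K_j$. Let $\pi_n$ be the empirical law of the triples $(y_{(j)},j/(n+1),r_j)$. Each cell is visited once in every $2M$ steps, so the law of the last two coordinates converges to $\lambda$. Hence $(\pi_n)$ is tight. Let $\pi$ be a subsequential limit, with support $\mathcal S$.

Every point of $\mathcal S$ is a limit of atoms of $\pi_n$. For $j<j'$ we have $y_{(j)}(r_j)\ge y_{(j')}(r_j)$. It follows that

$$(y,a,r),(y',a',r')\in\mathcal S\ \text{ and }\ a<a'\quad\Longrightarrow\quad y(r)\ge y'(r). \tag{7}$$

*Step 2: Existence.* For $\alpha<1$, define

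$$u_\alpha(r)=\sup\{y'(r):(y',a',r')\in\mathcal S,\ a'>\alpha\}. \tag{8}$$

This is a supremum of a non-empty set of continuous functions, and it is non-increasing and right-continuous in $\alpha$. So $u$ is a band family.

Let $(\varepsilon,A,T)\sim\pi$. By (7), $\varepsilon(T)\ge u_A(T)$, so $p_u(\varepsilon)\le A$. By (8), $\sup(\varepsilon-u_b)\le0$ for all $b<A$. By Lemma 7(b), this inequality is almost surely strict for all rational $b<A$. Thus $p_u(\varepsilon)=A$, the point $T$ is a location, and $u$ is exactly fair.

*Step 3: The contact point.* This step applies to any exactly fair family. Write $u_{a-}=\lim_{b\uparrow a}u_b$. For each $r$, $u_{a-}(r)=u_a(r)$ except at countably many $a$. Hence $\varepsilon(T)\ge u_{p-}(T)$ almost surely.

Suppose there is a second contact point with positive probability. Then, for some separating triple, $(\varepsilon,T)$ lies with positive probability in the Borel set

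$$\{(y,r): 0<p_u(y)<1,\ r\in N,\ y(r)\ge u_{p_u(y)-}(r),\ \mathcal C_u(y)\cap N'\ne\emptyset\}.$$

Choose a compact subset of positive probability, and let $E$ be its projection on the first coordinate.

For $y\in E$ and $\delta>0$, the point in $N$ gives $p_u(y+\delta h)<p_u(y)$. If also $y+\delta h\in E$, its contact point in $N'$ gives $p_u(y)\le p_u(y+\delta h)$, which is impossible. Lemma 7(a) now yields $\mathbb P(\varepsilon\in E)=0$, a contradiction. This proves (a).

*Step 4: Uniqueness.* An exactly fair family has $\eta\equiv0$. Applying Theorem 3 in both directions gives $p=q$ and equality of the critical values outside a $\mu$-null set. The location $S$ of $v$ avoids this set almost surely. So $\varepsilon(S)\ge v_q(S)=u_p(S)$, and $S=T$ by Step 3.

*Step 5: Boundedness.* Let $g(a,r)$ be the conditional mean of the Lipschitz constant given $(p,T)=(a,r)$. For almost every $(a,r)$, some curve with Lipschitz constant at most $g(a,r)$ has p-value $a$ and contact point $r$. This curve lies below $u_{a-}$. Hence $u_a(r)$ is finite, and $u_a(r)\le u_{a-}(r')+g(a,r)|r-r'|$ for all $r'$ on the same side.

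For almost every $a$, the function $g(a,\cdot)$ is integrable and $u_{a-}=u_a$ almost everywhere. For $r,r'$ on the same side and outside a null set, we then have

$$|u_a(r)-u_a(r')|\le\big(g(a,r)+g(a,r')\big)|r-r'|,$$

an inequality of the type studied by Hajłasz (1996). In particular $u_a$ is integrable. After convolution with a smooth kernel, its derivative is bounded in absolute value by twice the convolution of $g(a,\cdot)$. Hence $u_a$ is essentially bounded, and lower semicontinuity makes it bounded. Monotonicity extends this to all $a\in(0,1)$. ∎

**Proof of Theorem 4** (a) Condition on $\hat\beta$. The $n+1$ residuals are iid, and by Lemma 7(b) their cell maxima have no ties. Run the algorithm for $n+1$ steps on all of them, and call the thresholds $\tilde c_j$.

This augmented run agrees with the original run until it removes the new curve, which happens at step $J$. The $\tilde c_j$ are symmetric functions of the curves. By exchangeability, $J$ is uniform and independent of $(\tilde c_j)$. The remaining claims follow by counting steps.

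(b) We have $\max_i\|e_i-\varepsilon_i\|\le\Delta\to0$. So the empirical law of the residuals converges weakly, almost surely, and Steps 1 and 2 above apply. By Theorem 2(b), every subsequential limit of $\pi_n$ is the law $\pi$ of $(\varepsilon,p,T)$. Hence $\pi_n\to\pi$. Use the version (8) of $u$, and put

$$f_b(r)=\inf\{y'(r):(y',a',r)\in\mathcal S,\ a'<b\}.$$

Almost surely, $(\varepsilon_{\mathsf{new}},p,T)\in\mathcal S$, so $\sup(\varepsilon_{\mathsf{new}}-f_b)\ge0$ for all $b>p$. By Lemma 7(b), the inequality is strict for rational $b$. For such $b$, some $(y',a',r)\in\mathcal S$ has $a'<b$ and $\varepsilon_{\mathsf{new}}(r)>y'(r)$.

Approximate this triple by atoms of $\pi_n$, and note that $e_{\mathsf{new}}\to\varepsilon_{\mathsf{new}}$ uniformly. Eventually there is a step $j<b(n+1)$ with $e_{\mathsf{new}}(r_j)>c_j$. Thus $\limsup\hat p\le p$.

Now let $(a,r)$ be a limit point of $(\hat p,\hat T)$, and take any $(y',a',r')\in\mathcal S$ with $a'>a$. The curves approximating $y'$ are eventually still present at step $J$. Their values at $\hat T$ are therefore at most $c_J\le e_{\mathsf{new}}(\hat T)$. In the limit, $y'(r)\le\varepsilon_{\mathsf{new}}(r)$, and (8) gives $\varepsilon_{\mathsf{new}}(r)\ge u_a(r)$.

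Hence $a=p$ and $r=T$. By Fubini's theorem, the conditional law of $(\hat p,\hat T)$ converges weakly to $\lambda$, almost surely. The convergence is uniform over rectangles because the limit has a continuous distribution function on each side.

(c) Condition on $\hat\beta$ and write $\varepsilon=\varepsilon_{\mathsf{new}}$. We may assume $\Delta\le1$ and $M\le n$.

*Step 1: Removing the conditioning on $x_{\mathsf{new}}$.* Let $y_0=\varepsilon+X_0^{\mathsf T}(\beta-\hat\beta)$, where $X_0$ is an independent copy of $X$. Let $J_0$ be its step and $q=J_0/(n+1)$. Part (a) applies to $y_0$.

Both $y_0$ and $e_{\mathsf{new}}$ lie within $\Delta$ of $\varepsilon$. So the events $\{q\le\alpha\}$ and $\{\hat p\le\alpha\}$ can differ only if $|\sup(\varepsilon-\hat u_\alpha)|\le\Delta$. Since $\varepsilon$ is independent of $\hat u$, Lemma 8 bounds this probability by $C\Delta$. This proves the first claim, and integration over $\alpha$ gives $\mathbb E|\hat p-q|\le C\Delta$.

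*Step 2: Adding a curve raises all thresholds.* Before each step, the run augmented by $y_0$ holds the curves of the original run and one extra curve. Indeed, either both runs remove the same curve, or the augmented run removes the extra one. In the second case, the curve removed by the original run becomes the new extra curve.

Hence $\tilde c_j\ge c_j$. Define $\tilde u$ by the formula for $\hat u$, with $\tilde c_j$ in place of $c_j$. Then $\tilde u\ge\hat u$.

*Step 3: A finite-sample comparison.* Put $\gamma=2M/(n+1)$ and $\omega=\|\varepsilon'\|/M+2\Delta$. Let $p^-\le p$ be the smallest $a$ such that $\varepsilon(r)+\omega\ge u_a(r)$ for some $r$. By Lemma 8,

$$\mathbb E(p-p^-)=\int_0^1\mathbb P(p^-\le a<p)\,\mathrm da\le C(1/M+\Delta). \tag{9}$$

Fix $\alpha,s>0$ with $\alpha+s<1$. For a band family $v$, let

$$D(v)=\{(a,r):0\le a\le\alpha,\ v_a(r)+\Delta\le u_{a+s}(r)\}.$$

The boxes $Q_j=[\tfrac j{n+1},\tfrac j{n+1}+\gamma)\times K_j$ overlap only in null sets, and each has measure $1/(n+1)$.

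Suppose that $q+\gamma\le\alpha$ and $q+\gamma+s<p^-$. For every $(a,r)\in Q_{J_0}$,

$$\tilde u_a(r)+\Delta\le\max_{K_{J_0}}y_0+\Delta\le\varepsilon(r)+\omega<u_{a+s}(r).$$

Thus $Q_{J_0}\subset D(\tilde u)$. As $J_0$ is uniform and independent of $\tilde u$, this inclusion has probability at most $\mathbb E\lambda(D(\tilde u))$.

By Step 2, $D(\tilde u)\subset D(\hat u)$. As $(p,T)$ is independent of $\hat u$, we have $\mathbb E\lambda(D(\hat u))=\mathbb P((p-s,T)\in D(\hat u))$. On the last event, $y_0(T)\ge u_p(T)-\Delta\ge\hat u_{p-s}(T)$, so $q\le p-s\le\alpha$. Altogether,

$$\mathbb P(q+\gamma\le\alpha,\ q+\gamma+s<p^-)\le\mathbb P(q\le p-s\le\alpha). \tag{10}$$

*Step 4: Integration.* Let $d=(p-q)_+$ and $d_0=(p^--q-\gamma)_+$. Integrating (10) over the triangle $\{\alpha,s>0,\ \alpha+s<1\}$ gives

$$\mathbb E\big[d_0(1-p^-)+d_0^2/2\big]\le\mathbb E[d(1-p)].$$

Since $p^-\le p$ and $0\le d-d_0\le\gamma+p-p^-$, it follows from (9) that

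$$\mathbb Ed_0^2\le2\,\mathbb E(d-d_0)\le C(M/n+1/M+\Delta).$$

Hence $\mathbb Ed\le C(M/n+1/M+\Delta)^{1/2}$. Finally, $\mathbb E|q-p|=2\mathbb Ed+\mathbb E(q-p)$ and $\mathbb E(q-p)=1/(2n+2)$. Together with Step 1, this proves the second claim. ∎

**Proof of Theorem 5** We use two known results.

The first is the Borell-TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1). A continuous centered Gaussian field $F$ on a compact set, with variances at most $\varsigma^2$, satisfies $\mathbb P(\max F\ge\mathbb E\max F+z)\le e^{-z^2/(2\varsigma^2)}$ for $z>0$. Apply it to $\varepsilon(r)+\varepsilon(r')$ on a compact set $\mathcal K\subset\mathbb T^2$ that avoids the diagonal, where $\varsigma^2<4$. If $z_\alpha\sim\sqrt{2\log(1/\alpha)}$, we get

$$\mathbb P\big(\varepsilon(r)\ge z_\alpha\text{ and }\varepsilon(r')\ge z_\alpha\text{ for some }(r,r')\in\mathcal K\big)=o(\alpha). \tag{11}$$

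The second is the tail formula for locally stationary processes (Hüsler, 1990; Piterbarg, 1996). Suppose the correlation is below one off the diagonal and equals $1-\tfrac12\tau(t)^2(s-t)^2(1+o(1))$ uniformly as $s-t\to0$, with $\tau$ positive and continuous. Then, for a closed interval $I$ of positive length,

$$\mathbb P\big(\max_I\varepsilon\ge z\big)\sim\frac{e^{-z^2/2}}{2\pi}\int_I\tau\qquad(z\to\infty). \tag{12}$$

These conditions hold in (b).

(a) Since $\mathbb P(\varepsilon(r)\ge u_\alpha(r))\le\alpha$, we have $u_\alpha\ge\Phi^{-1}(1-\alpha)$ everywhere. On $\{p\le\alpha\}$, the curve exceeds $u_\alpha$ at $T$. This gives the lower bound $\alpha|I|$.

Conversely, suppose the curve exceeds $u_\alpha$ in $I$. Either the time of $T$ is within $\delta$ of $I$, or there are two exceedances at least $\delta$ apart. By (11), the probability is at most $\alpha(|I|+2\delta)+o(\alpha)$, uniformly in $I$. Let $\delta\to0$.

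(b) Consider the family $v_\alpha(t)=(2\log_+(\tau(t)/(\pi\alpha)))^{1/2}$, with p-value $q$ and location $S=(t,\sigma)$.

*Step 1: The overspending is $o(\alpha)$.* Let $\alpha$ be small and $q\le\alpha$. Then $\sigma\varepsilon(t)>1$, $q=\tau(t)e^{-\varepsilon(t)^2/2}/\pi$, and $t$ maximizes $\varepsilon^2/2-\log\tau$. By the normal tail bound, the cases $t\in\{0,1\}$ have probability $o(\alpha)$. Otherwise $t$ is a zero of $G=\varepsilon'-(\log\tau)'/\varepsilon$. By symmetry, consider $\sigma=+1$.

Let $O\subset(0,1)\times(1,\infty)$ be open. If $G(t)=0$ and $(t,\varepsilon(t))\in O$, then

$$\liminf_{\delta\to0}\frac1{2\delta}\int_0^1\mathbf 1\{(s,\varepsilon(s))\in O,\ |G(s)|<\delta\}\,\big(|G'(s)|+1\big)\,\mathrm ds\ge1 .$$

Indeed, with $A=|G'(t)|+1/2$, we have $|G(s)|\le A|s-t|$ and $|G'(s)|+1\ge A$ near $t$.

The variables $\varepsilon(s)$ and $\varepsilon'(s)$ are independent. Given $\varepsilon(s)=z>1$, the event $|G(s)|<\delta$ therefore has probability at most $2\delta/(\sqrt{2\pi}\,\tau(s))$. For $\delta\le1$, it implies $|\varepsilon'(s)|\le C$.

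Given both variables, $\varepsilon''(s)$ has mean $-\tau^2z+(\tau'/\tau)\varepsilon'(s)$ and bounded variance. On the event above, the conditional mean of $|G'(s)|+1$ is thus at most $\tau(s)^2z+C$. By Fatou's lemma, the probability of such a zero is at most

$$\iint_O\frac{\tau(s)z+C}{2\pi}\,e^{-z^2/2}\,\mathrm dz\,\mathrm ds .$$

By outer regularity, this bounds the law of $(t,\varepsilon(t))$ on Borel sets as well. Substitute $a=\tau(s)e^{-z^2/2}/\pi$. Apart from the endpoints, $(q,S)$ then has $\lambda$-density at most $1+C/\min v_\alpha$ on $[0,\alpha]\times\mathbb T$. Hence $\eta(\alpha)=o(\alpha)$.

*Step 2: The level is $\alpha+o(\alpha)$.* Take finitely many disjoint closed intervals $I_k$. Each event $\{\max_{I_k}\sigma\varepsilon\ge\max_{I_k}v_\alpha\}$ implies $q\le\alpha$. By (11), their pairwise intersections have probability $o(\alpha)$. By (12),

$$\liminf_{\alpha\to0}\frac{\mathbb P(q\le\alpha)}\alpha\ge\sum_k\frac{\int_{I_k}\tau}{\max_{I_k}\tau}.$$

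The right-hand side can be made arbitrarily close to one. With Step 1, $\mathbb P(q\le\alpha)=\alpha+o(\alpha)$.

*Step 3: Conclusion.* Steps 1 and 2 give $\mathbb P((q,S)\in D)=\lambda(D)+o(\alpha)$, uniformly in $D\subset[0,\alpha]\times\mathbb T$. With Theorem 3, they also give $\mathbb P(p\le\alpha<q)=o(\alpha)$.

Fix $\theta>1$. By (6), $\mu\{u_\alpha\ge v_{\alpha/\theta}\}\to0$. Next let $B=\{u_\alpha\le v_{\theta\alpha}\}$. If $(q,S)\in(\alpha,\theta\alpha]\times B$, then $p\le\alpha<q$. Hence $(\theta-1)\alpha\mu(B)=o(\alpha)$. Outside these two sets, $|u_\alpha^2-v_\alpha^2|\le2\log\theta$. Since $\theta>1$ is arbitrary, the claim follows. ∎

**Proof of Theorem 6** Let $W$ be any continuous positive solution of (3), which exists by Lemma 9. Put $S=(t^*,\operatorname{sign}Z(t^*))$. By the symmetry of $Z$, $\mathbb E[\Psi\mathbf 1\{S\in B\}]=\mu(B)$ for Borel $B\subset\mathbb T$. The variable $U=k_\nu V^{-\nu}$ has the density

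$$g(z)=\exp\big(-\tfrac\nu2(z/k_\nu)^{2/\nu}\big),\qquad z>0,$$

which decreases from $g(0)=1$. Let $F$ be its distribution function.

*Step 1: The upper bound.* The family $v$ has p-value $q=\min(1,U/\Psi)$ and location $S$. For Borel $D\subset[0,1)\times\mathbb T$,

$$\mathbb P((q,S)\in D)=\mathbb E\int_0^1\mathbf 1_D(a,S)\,\Psi g(a\Psi)\,\mathrm da\le\lambda(D).$$

So $\eta\equiv0$, and Theorem 3 gives $u_\alpha\le v_\alpha$ almost everywhere. The set $\{u_\alpha>v_\alpha\}$ is open, and therefore empty.

*Step 2: Arbitrary bands.* Let $w_\alpha$ have coverage at least $1-\alpha$. For $\alpha<1/2$ it is positive. Put

$$\rho_\alpha=(v_\alpha/w_\alpha)^\nu,\qquad H_\alpha=\max_r\rho_\alpha(r)Z(r)_+^\nu/W(r).$$

The curve $\varepsilon$ exceeds $w_\alpha$ if and only if $U\le\alpha H_\alpha$. Hence $\mathbb EF(\alpha H_\alpha)\le\alpha$.

Restricting to $\{Z(r)\ge1\}$ gives $\Phi(-1)F(\alpha\rho_\alpha(r)/\|W\|)\le\alpha$ for every $r$. Since $F(z)\sim z$ at zero, $\rho_\alpha\le C$ for small $\alpha$, and so $H_\alpha\le C\Psi$. Using $F(z)\ge zg(z)$ and dominated convergence, we find

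$$\mathbb EH_\alpha\le1+C\,\mathbb E\big[\Psi(1-g(\alpha C\Psi))\big]=1+o(1). \tag{13}$$

Since $H_\alpha\ge\rho_\alpha(S)\Psi$, this gives $\int\rho_\alpha\,\mathrm d\mu\le1+o(1)$. By Jensen's inequality, $\int\log(v_\alpha/w_\alpha)\,\mathrm d\mu\le o(1)$.

The width of the exactly fair band is at most $2v_\alpha(t)$. The width of the competing band is at least $2(w_\alpha(t,+1)w_\alpha(t,-1))^{1/2}$. This proves (b).

*Step 3: Uniform convergence.* Take $w_\alpha=u_\alpha$, so that $\rho_\alpha\ge1$. Suppose that $\rho_{\alpha_k}(r_k)\ge1+\delta$ for some $\delta>0$, $\alpha_k\to0$ and $r_k\to r_0$. By (13) and Fatou's lemma,

$$\mathbb E\max\big\{\Psi,\ (1+\delta)Z(r_0)_+^\nu/W(r_0)\big\}\le1=\mathbb E\Psi .$$

Thus $(1+\delta)Z(r_0)_+^\nu\le W(r_0)\Psi$ almost surely.

For small $b>0$, let $B$ be the set of points within $b$ of $r_0$ on the same side, so that $\mu(B)\ge b/2$. On $\{S\in B\}$ we have $Z(r_0)_+^\nu\ge W(S)\Psi-bL$, with $L$ as in Lemma 9. Taking expectations on this event gives

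$$(1+\delta)\Big(\min_BW-2\,\mathbb E[L\mathbf 1\{S\in B\}]\Big)\le W(r_0).$$

By (3) and $\Psi>0$, we have $\mathbb P(S=r_0)=0$. Letting $b\to0$ yields $(1+\delta)W(r_0)\le W(r_0)$, a contradiction. This proves (a). It also shows that $W=\lim_{\alpha\to0}\alpha u_\alpha^\nu/k_\nu$, so $W$ is unique. ∎
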